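# Viability horizons and settling times of monotone harvest models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonicity yields upper and lower estimates of the viability kernel of a harvested population, but does not say how accurate they can be made. We ask how long catch and biomass thresholds must be met before slightly lower ones are sure to be sustainable forever. Our tool is a quantitative convergence theorem for monotone semiflows, in finite or infinite dimension, that increase strictly with a parameter and have bounded speed and bounded variation in that parameter. Outside a fraction $p$ of the parameters, the trajectory settles to within $\eta$ in a time of order $p^{-1}\log(1/(p\eta))$.

We then study the single-fleet age-structured fishery with Beverton–Holt recruitment and no plus group. In continuous time, under bounds on the data, a horizon of order $\varepsilon^{-1}\log(1/\varepsilon)$, polynomial in the life span and in these bounds, determines the kernel up to a relative error $\varepsilon$ on the catch. With an annual time step, the necessary horizon can be exponential in the number of age classes, and membership in the kernel is PSPACE-hard, even up to any constant factor on the thresholds. An explicit polynomial horizon is recovered when recruitment is constant and selectivity increases with age.

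## 1 Introduction

A harvested population is modelled by a control system, $x(t+1)=G(x(t),u(t))$ or its continuous-time counterpart, together with a set $\mathbb D$ of acceptable pairs $(x,u)$. In a fishery, $\mathbb D$ typically requires a catch of at least $y$ and a spawning stock biomass of at least $B$. The viability kernel $\mathbb V(y,B)$ consists of the states from which these requirements can be met forever (Aubin 1991).

Building on De Lara et al. (2007), De Lara, Gajardo and Ramírez (2009, see also 2011) used the monotonicity of age class models to estimate this kernel from above and below. Their 2009 estimates come from the smallest and largest constant efforts. They identify the kernel for pure preservation constraints, but carry no guarantee of accuracy once a minimal catch is required.

A natural refinement is the set $\mathbb V_T(y,B)$ of states from which the requirements can be met until time $T$. With a single fleet, one simulation decides membership in it: at each time, use the least effort that yields the required catch (compare De Lara and Martinet 2009). The set $\mathbb V_T$ is an upper estimate of the kernel. It also provides a lower estimate as soon as

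$$\mathbb V_T(y,B)\subset \mathbb V\big((1-\varepsilon)y,(1-\varepsilon)B\big).\tag{1}$$

How large must $T$ be?

The closest bound that we know of is due to Sadraddini and Belta (2016, Lemma 3). For monotone systems of dimension $n$ with a margin $\varepsilon$, a pigeonhole argument gives a repeatable safe control sequence of length $O(\varepsilon^{-n})$. Algorithms for monotone invariant sets are developed by Saoud and Arcak (2024) and Sonmez et al. (2026). The latter stores a grid of dimension $n-1$. For the two Chilean stocks studied by De Lara et al. (2009), $n$ is 36 and 40.

We show that the answer depends on the time step. The following statements concern one stock, one fleet and no plus group.

- In continuous time, with Beverton–Holt recruitment, (1) holds for $T=H^{C}\varepsilon^{-1}\log(2/\varepsilon)$. Here $H$ bounds the life span and the other data, and $C$ is absolute (Theorem 3). The state space has infinite dimension, and the selectivity need not be monotone.
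- In the annual model of De Lara et al. (2009), the horizon can be exponential in the number of ages, for every fixed $\varepsilon<1$. Approximate membership in the kernel is PSPACE-hard (Theorem 4).
- In the annual model with constant recruitment and increasing selectivity, an explicit horizon of order $1/\varepsilon$ suffices (Theorem 5).

The first statement rests on a general result on monotone dynamics (Theorem 1). Hirsch (1988) proved that generic precompact orbits of strongly monotone semiflows approach the set of equilibria; see also Smith (1995) and Enciso et al. (2008). These theorems do not bound the time that this takes, and transients can be exponentially long (Carr and Pego 1989). We bound it for most values of a monotone parameter, with no irreducibility or differentiability assumption. For cooperative differential equations, the time scale obtained is linear in the dimension, and this is optimal.

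Section 2 introduces finite horizons and ordered families of trajectories. Section 3 contains the settling time estimates. Section 4 treats the two fishery models.

## 2 Viability horizons and ordered families

Vectors and functions are ordered pointwise. The words "increasing" and "decreasing" are meant in the weak sense.

### 2.1 Viability over a finite horizon

Both of our models have a state $N$ of abundances at age and a scalar effort $\lambda\in[0,\lambda^\sharp]$. The yield $Y(N,\lambda)$ and the spawning stock biomass $SSB(N)$ are linear and increasing in $N$, and $Y$ is increasing in $\lambda$. For $y,B>0$, put

$$\mathbb D(y,B)=\{(N,\lambda): Y(N,\lambda)\ge y,\ SSB(N)\ge B\}.$$

This is a production acceptable set in the terminology of De Lara et al. (2009). We write $\mathbb V_T(y,B)$ for the set of initial states from which some trajectory stays in $\mathbb D(y,B)$ at all times in $[0,T]$. The kernel $\mathbb V(y,B)$ is defined in the same way with $[0,\infty)$.

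### 2.2 Ordered families of trajectories

Let $E$ be the space of bounded real functions on some set, with the supremum norm. This includes $\mathbb R^n$. A real number is identified with a constant function.

**Definition.** Let $v,\Lambda,\kappa,\tau>0$ and $\tau<T\le\infty$. Curves $x_c:[0,T)\to E$, indexed by $c\in[0,1]$, form an *ordered family* if the following conditions hold.

**(H1)** Each $x_c$ is $v$-Lipschitz.

**(H2)** For each $t$, $x_c(t)$ is increasing in $c$, and
$$\sum_{j=1}^k\|x_{c_j}(t)-x_{c_{j-1}}(t)\|\le\Lambda\qquad\text{whenever } c_0<\dots<c_k .$$

**(H3)** If $c<c'$ and $x_c(s)\le x_{c'}(t)$, then $x_c(s+r)\le x_{c'}(t+r)$ for $r\ge0$, and
$$x_c(s+\tau)+\kappa\tau(c'-c)\le x_{c'}(t+\tau),$$
provided that the times involved are less than $T$.

One should think of $x_c$ as an orbit of a monotone semiflow, and of a larger $c$ as a lighter harvest. In (H3) the times $s$ and $t$ may differ by any real amount. This is where autonomy and continuous time enter.

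## 3 Settling time estimates for monotone semiflows

**Theorem 1.** *Let $(x_c)$ be an ordered family. Let $0<p<1$ and $z\ge2$, and put*
$$\Theta=\frac{2\Lambda}{\kappa p}.$$
*For all $c$ outside a set of Lebesgue measure at most $p$, the length of the curve $x_c$ on $[3z\Theta,T)$ is at most $15\,v\,\Theta\,e^{-z}$.*

*If $T=\infty$, then $x_c(t)$ converges as $t\to\infty$ for all but countably many $c$.*

The proof converts a change of parameter into a shift of time. The slower the trajectory moves, the larger the shift obtained. By (H2), a large shift in turn forces slow motion. Comparing an orbit with its time shifts is classical in monotone dynamics. The self-improving inequality that results here resembles those used for sharp phase transitions (Duminil-Copin et al. 2019).

*Proof.* Put $t_0=z\Theta$. We may assume that $3t_0<T$. Comparing $x_0(\tau)$ with $x_1(\tau)$ gives $\kappa\tau\le\Lambda$, hence $t_0\ge4\tau$.

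*Step 1: the good parameters.* For $0<c<1$, let
$$W(t,c)=\liminf_{k\to\infty}\,k\,\|x_{c+1/k}(t)-x_{c-1/k}(t)\|.$$
These norms are continuous in $t$ and of bounded variation in $c$, so $W$ is jointly measurable. By (H2),
$$k\int_0^{1-1/k}\|x_{c+1/k}(t)-x_c(t)\|\,dc=k\int_0^{1/k}\sum_{j=0}^{k-2}\|x_{c+(j+1)/k}(t)-x_{c+j/k}(t)\|\,dc\le\Lambda .$$
The triangle inequality and Fatou's lemma give $\int_0^1W(t,c)\,dc\le2\Lambda$. Therefore
$$\int_0^1\!\int_{t_0}^T\frac{W(t,c)}{t^2}\,dt\,dc\le\frac{2\Lambda}{t_0}=\frac{\kappa p}{z}.$$
By Markov's inequality, every $c$ outside a set of measure at most $p$ satisfies
$$\int_{t_0}^T\frac{W(t,c)}{t^2}\,dt\le\frac{\kappa}{z}.\tag{2}$$
Fix such a $c\in(0,1)$, and write $x=x_c$ and $W(t)=W(t,c)$.

*Step 2: time shifts.* A Lipschitz curve has, at almost every $t$, a metric speed
$$m(t)=\lim_{h\to0}\|x(t+h)-x(t)\|/|h|,$$
and its length is the integral of $m$ (Burago et al. 2001, Theorem 2.7.6). Call $t$ *regular* if this limit exists and $t$ is a Lebesgue point of $m$.

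Call $S\ge0$ *admissible at $t$* if, for all small enough $h>0$,
$$x_{c-h}(t)\le x(t+hS)\le x_{c+h}(t).$$
The value $S=0$ is admissible. Let $\ell(t)\in[0,\infty]$ be the supremum of the admissible values. By (H3), $\ell$ is increasing.

If $S$ is admissible at $t$, both $x(t)$ and $x(t+hS)$ lie between $x_{c-h}(t)$ and $x_{c+h}(t)$. Their distance is thus at most $\|x_{c+h}(t)-x_{c-h}(t)\|$. At a regular time this gives
$$m(t)\,S\le W(t)\qquad\text{for every admissible } S.\tag{3}$$

Now let $S$ be admissible at $t-\tau$. Applying (H3) twice gives
$$x_{c-h}(t)+\kappa\tau h\le x(t+hS)\le x_{c+h}(t)-\kappa\tau h .$$
For $\sigma\ge0$, the distance from $x(t+hS)$ to $x(t+h(S+\sigma))$ is at most $h\sigma v$. If $t$ is regular, it is also at most $h\sigma m(t)+o(h)$. So $S+\sigma$ is admissible at $t$ if $\sigma v\le\kappa\tau$, or if $t$ is regular and $\sigma m(t)<\kappa\tau$.

Iterating the first case, we obtain
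$$\ell(t_0-\tau)\ge\frac{\kappa(t_0-2\tau)}{v}\ge\frac{\kappa t_0}{2v}.\tag{4}$$
The second case gives, with $1/0=\infty$,
$$\ell(t)\ge\ell(t-\tau)+\frac{\kappa\tau}{m(t)}\qquad\text{at regular } t\ge\tau.\tag{5}$$

*Step 3: growth of the shifts.* Let $3t_0\le t<T$, and suppose that $\ell(t)<\infty$. At regular $s\in[t_0,t]$, (5) shows that $m(s)>0$. Then (3) and (5) give
$$\log\ell(s)-\log\ell(s-\tau)\ge1-\frac{\ell(s-\tau)}{\ell(s)}\ge\frac{\kappa\tau}{m(s)\ell(s)}\ge\frac{\kappa\tau}{W(s)}.$$
The integral of the left side over $[t_0,t]$ equals $\int_{t-\tau}^t\log\ell-\int_{t_0-\tau}^{t_0}\log\ell$. Since $\ell$ is increasing,
$$\log\frac{\ell(t)}{\ell(t_0-\tau)}\ge\kappa\int_{t_0}^t\frac{ds}{W(s)}\ge z\log^2\frac t{t_0}.$$
The last step is the Cauchy–Schwarz inequality for $\int_{t_0}^t ds/s$, combined with (2).

For $u\ge1$ we have $zu^2\ge z-2+2u$. Together with (4), this gives
$$\ell(t)\ge\frac{\kappa\,e^{z-2}}{2v\,t_0}\,t^2 ,$$
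which also holds when $\ell(t)=\infty$. By (3) and (2),
$$\int_{3t_0}^Tm(t)\,dt\le\frac{2v\,t_0\,e^{2-z}}{\kappa}\cdot\frac\kappa z=2e^2v\Theta e^{-z}\le15v\Theta e^{-z}.$$

*Step 4: the exceptional set.* Let $T=\infty$. As $p$ is arbitrary, almost every $x_c$ has finite length, hence a limit $x_c(\infty)$. If $c'<c<c''$ and both $x_{c'}$ and $x_{c''}$ converge, then
$$\operatorname{osc}(c):=\limsup_{s,t\to\infty}\|x_c(t)-x_c(s)\|\le\|x_{c''}(\infty)-x_{c'}(\infty)\|.$$
Any finite subset of $(0,1)$ can be interlaced with convergent parameters. By (H2), the sum of $\operatorname{osc}$ over that subset is at most $\Lambda$. So $\operatorname{osc}$ vanishes outside a countable set. ∎

In finite dimension the constants are explicit, and the Lipschitz constant of the vector field does not appear in them.

**Corollary 2.** *Let $f:[0,1]^n\times[0,1]\to\mathbb R^n$ be Lipschitz in $x$, uniformly in $c$, with $\|f\|\le v$. Suppose that:*

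- *$f_i$ is increasing in $x_j$ for $j\ne i$;*
- *$f(x,c')\ge f(x,c)+\delta(c'-c)$ for $c<c'$, where $\delta>0$;*
- *the cube is forward invariant under $\dot x=f(x,c)$ for every $c$.*

*Fix an initial state, $0<p<1$ and $\eta>0$. For all $c$ outside a set of measure at most $p$, the solution converges to an equilibrium, and stays within $\eta$ of it after time*
$$\frac{12n}{\delta p}\,\max\Big\{2,\ \log\frac{60\,vn}{\delta p\,\eta}\Big\}.$$

*Proof.* Condition (H1) is clear. The Kamke–Müller comparison theorem (Smith 1995, Chapter 3) gives the order relations in (H2) and (H3). Summing increments over the coordinates shows that we may take $\Lambda=n$.

Let $L>0$ be a Lipschitz constant. The difference $d\ge0$ between the two solutions in (H3) satisfies $\dot d_i\ge\delta(c'-c)-Ld_i$. For $\tau=1/L$, this gives $d_i(\tau)\ge\delta\tau(c'-c)/2$. Theorem 1 applies with $\kappa=\delta/2$. ∎

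**Remark.** The order $\frac n{\delta p}\log\frac1\eta$ cannot be improved as $\eta\to0$. Let $p\le1/2$ and $q=2p/n$. Let $g_i$ be piecewise linear, with values $0,\ (i-1)q,\ iq,\ 1$ at the points $0,\ \frac13,\ \frac23,\ 1$. Consider
$$\dot x_i=\delta\,(c-g_i(x_i)),\qquad x(0)=0 .$$
If $(i-\frac34)q\le c<iq$, the limit of $x_i$ lies in $[\frac5{12},\frac23)$. The slope of $g_i$ on $[\frac13,\frac23]$ is $3q$, so the distance to this limit is at least $\frac1{12}e^{-6p\delta t/n}$ at time $t$. These values of $c$ have total measure $3p/2$.

## 4 Application to fishery management

We measure abundance in units of the maximal recruitment. The Beverton–Holt function is then $\varphi(s)=s/(\alpha+s)$, and $\alpha=0$ stands for the constant recruitment $\varphi\equiv1$.

### 4.1 An age-structured model in continuous time

Ages range over $[0,A]$. The natural mortality $M$, the exploitation pattern (or selectivity) $F$, the weight $w$ and the mature fraction $\gamma\le1$ are bounded nonnegative Borel functions of age. Put $\mu=\gamma w$ and $\Phi(a)=\int_0^aF$.

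A state is a Borel function $N:[0,A]\to[0,1]$. The indicators are
$$SSB(N)=\int_0^A\mu N,\qquad Y(N,\lambda)=\lambda X(N),\quad\text{where } X(N)=\int_0^AFwN .$$
For a measurable effort, the dynamics is the McKendrick equation
$$\partial_tN+\partial_aN=-(M+\lambda(t)F)N,$$
with recruitment $R(t)=\varphi(SSB(N(t)))$. We use its integrated form
$$N(t,a)=\exp\Big(-\int_0^{\min(t,a)}\big[M(a-r)+\lambda(t-r)F(a-r)\big]dr\Big)\times\begin{cases}N_0(a-t),&a\ge t,\\ R(t-a),&a<t.\end{cases}\tag{6}$$

The *least-effort trajectory for the catch $y$* is the solution of (6) under the feedback
$$\lambda=\min\{\lambda^\sharp,\ y/X(N)\}.$$
This feedback is a decreasing Lipschitz function of $X(N)$. The right side of (6) is then an increasing operator $\Psi$ on Borel functions $N(\cdot,\cdot)$ with values in $[0,1]$, and
$$\|\Psi N(t)-\Psi \tilde N(t)\|_{L^1}\le\text{const}\int_0^t\|N(s)-\tilde N(s)\|_{L^1}\,ds .$$
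By Gronwall's lemma, two fixed points have the same $SSB$ and $X$ at all times, so they coincide by (6). Iterating $\Psi$ from any subsolution $N\le\Psi N$, such as $0$, gives a sequence that increases to a fixed point. Thus the least-effort trajectory exists, is unique, and dominates every subsolution. In particular, it is increasing in $N_0$ and decreasing in $y$.

Every acceptable trajectory is a subsolution. Hence $N_0\in\mathbb V_T(y,B)$ if and only if the least-effort trajectory stays, until time $T$, in the upper set
$$\mathbb K=\{N:\lambda^\sharp X(N)\ge y,\ SSB(N)\ge B\}.$$

### 4.2 A polynomial horizon in continuous time

**Theorem 3.** *Let $\alpha>0$. Let $H\ge2$ be an upper bound for the functions $M,F,w$, for the total variations of $F$ and $\mu$, and for the numbers*
$$A,\quad\lambda^\sharp,\quad\alpha,\quad\frac1\alpha,\quad\frac1y,\quad\frac1B,\quad\exp\int_0^A(M+\lambda^\sharp F),\quad\Big(\int_0^A\mu\Phi\Big)^{-1}.$$
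*There is an absolute constant $C$ such that, for $0<\varepsilon<1$ and $T\ge H^C\varepsilon^{-1}\log(2/\varepsilon)$,*
$$\mathbb V(y,B)\subset\mathbb V_T(y,B)\subset\mathbb V\big((1-\varepsilon)y,\,B\big).$$
*Moreover, if $N_0\in\mathbb V(y,B)$, then for all but countably many catches in $(0,y]$ the least-effort trajectory from $N_0$ converges uniformly in age.*

*Proof.* The first inclusion is trivial. Below, $K$ denotes a power of $H$ with an absolute exponent, which may change from one occurrence to the next.

Let $N_0\in\mathbb V_T(y,B)$. Let $N_c$ be the least-effort trajectory from $N_0$ for the catch $y_c=(1-\varepsilon c)y$, with effort $\lambda_c$ and recruitment $R_c$. Then $N_c$ is increasing in $c$, and $N_c(t)\in\mathbb K$ for $t\le T$. We check that the curves
$$x_c(t)=N_c(3A+t),\qquad 0\le t<T-3A,$$
form an ordered family with $\tau=3A$.

*Condition (H1).* The biomass $SSB(N_c(t))$ changes through entries at age $0$, exits at age $A$, ageing and mortality. Since $N_c\le1$, it is Lipschitz in $t$ with constant at most
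$$2\sup\mu+\operatorname{Var}\mu+A\,\sup\mu\,\sup(M+\lambda^\sharp F)\le K .$$
As $\varphi'\le1/\alpha$, the function $R_c$ is $K$-Lipschitz too. For $t>A$, the exponent in (6) depends on $t$ through the convolution of $\lambda_c$ with a function of total variation at most $\operatorname{Var}F+2\sup F$. This convolution is $K$-Lipschitz. So we may take $v=K$.

*Condition (H2).* For $c<c'$, consider the nonnegative differences
$$\Delta N=N_{c'}-N_c,\qquad \Delta R=R_{c'}-R_c,\qquad \Delta\lambda=\lambda_c-\lambda_{c'}.$$
For $s>A$, (6) gives
$$\Delta N(s,a)\le\Delta R(s-a)+H\int_{s-A}^s\Delta\lambda .$$
Integrating against $\mu$ and using $\varphi'\le1/\alpha$, we get
$$\Delta R(s)\le K\int_{s-A}^s(\Delta R+\Delta\lambda).$$
Inserting the second bound in the first gives, for $t>2A$,
$$\|\Delta N(t)\|\le K\int_{t-2A}^t(\Delta R+\Delta\lambda).$$
The right side telescopes along any chain $c_0<\dots<c_k$, to at most $2AK(1+\lambda^\sharp)$. So we may take $\Lambda=K$.

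*Condition (H3).* Let $c<c'$ and $N_c(s)\le N_{c'}(t)$. By comparison, $\underline N(r)=N_c(s+r)$ stays below $\overline N(r)=N_{c'}(t+r)$ for all $r\ge0$.

Suppose that $s+3A\le T$. For $r\le3A$ both states lie in $\mathbb K$, so the efforts are $y_c/X(\underline N)$ and $y_{c'}/X(\overline N)$. Since $X\le H^3$ and $y\ge1/H$, the first exceeds the second by at least
$$d=\varepsilon(c'-c)/H^4 .$$
For $A<r\le3A$, (6) then gives
$$\overline N(r,a)\ge e^{d\,\Phi(a)}\,\underline N(r,a),\qquad \underline N(r,a)\ge\varphi(B)/H\ge1/K .$$
The spawning biomasses therefore differ by at least $K^{-1}d\int\mu\Phi\ge d/K$. They lie in $[0,H^2]$, where $\varphi'\ge1/K$. So the recruitments differ by at least $d/K$ for $A<r\le3A$. Survival to any age is at least $1/H$, and thus
$$\overline N(3A)\ge\underline N(3A)+\varepsilon(c'-c)/K .$$
This is (H3) with $\kappa\tau=\varepsilon/K$. Note that the argument puts no upper restriction on $t$.

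*Passage to an infinite horizon.* Apply Theorem 1 with $p=1/3$, so that $\Theta\le K/\varepsilon$. Choose $z\ge2$, of order $\log(H/\varepsilon)$, such that $15v\Theta e^{-z}\le\kappa\tau/2$. Put $t_1=3z\Theta$. If $C$ is large enough, then $t_1+\tau<T-3A$.

The exceptional parameters have measure at most $1/3$. So some $c<1/2$ satisfies
$$\|x_c(t_1+\tau)-x_c(t_1)\|\le\kappa\tau/2 .$$
The curve $x_1(t)=N_1(3A+t)$ is defined for all $t\ge0$. Whenever $x_1(t)\ge x_c(t_1)$, the verification of (H3) gives
$$x_1(t+r)\ge x_c(t_1+r)\in\mathbb K\qquad(0\le r\le\tau),$$
$$x_1(t+\tau)\ge x_c(t_1+\tau)+\kappa\tau/2\ge x_c(t_1).$$
Induction from $t=t_1$ shows that $N_1$ never leaves $\mathbb K$. Hence $N_0\in\mathbb V((1-\varepsilon)y,B)$.

The last assertion follows from Theorem 1 with $T=\infty$, along a sequence $\varepsilon\uparrow1$. ∎

Applying the theorem to the catch $y/(1-\varepsilon)$, we obtain the two-sided estimate
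$$\mathbb V_T\big(y/(1-\varepsilon),B\big)\subset\mathbb V(y,B)\subset\mathbb V_T(y,B).$$
Membership in either side is decided by one trajectory of length $T$.

### 4.3 The annual age class model

We now take the model of De Lara et al. (2009), without plus group and with minimal effort zero. The state is $N\in\mathbb R_+^A$, time is an integer, and
$$N_1(t+1)=\varphi\big(SSB(N(t))\big),\qquad N_{a+1}(t+1)=e^{-(M_a+\lambda(t)F_a)}N_a(t)\quad(1\le a<A).$$
The indicators are $SSB(N)=\sum_a\gamma_aw_aN_a$ and $Y(N,\lambda)=\sum_aw_aC_a$, with the Baranov catches
$$C_a=\frac{\lambda F_a}{\lambda F_a+M_a}\big(1-e^{-(M_a+\lambda F_a)}\big)N_a .$$
From $e^{-s}\le(1-e^{-s})/s\le1$ we get
$$C_a\le\min\{1,\lambda F_a\}N_a,\qquad\text{and}\qquad C_a\ge e^{-2}\lambda F_aN_a\ \text{ if } M_a\le1\text{ and }\lambda F_a\le1.\tag{7}$$

This model is monotone too, but its trajectories cannot be shifted by a fraction of a year. Monotone Boolean networks are known to have exponentially long cycles (Just and Malicki 2013). We show that this fishery, with its single effort, can carry out a general space-bounded computation.

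### 4.4 Exponential horizons in the annual model

**Theorem 4.** *Fix an integer $Q\ge2$. Consider annual models with rational data, $\lambda^\sharp=1$, and all $M_a,F_a,w_a$ positive.*

1. *It is PSPACE-hard to distinguish the case $N\in\mathbb V(y,B)$ from the case $N\notin\mathbb V(y/Q,B/Q)$.*
2. *There are $c_0>0$ and instances with arbitrarily large $A$ in which some state lies in $\mathbb V_T(y,B)$ with $T\ge2^{c_0A}$, but not in $\mathbb V(y/Q,B/Q)$.*

*Both statements hold with $\alpha=0$, and also with a fixed $\alpha>0$. In the instances used, $N\le1$, the thresholds are fixed, and $\sum_a(M_a+F_a+w_a)$ is bounded independently of $A$.*

The idea is that a cohort survives its vulnerable ages only if the fleet nearly rests in the corresponding years. A surviving cohort later supplies the required catch at almost no effort, which lets the fleet rest again.

*Proof.* *Step 1: a hard recurrence.* There is a fixed deterministic linear bounded automaton whose acceptance problem is PSPACE-complete (Garey and Johnson 1979, problem AL3). Write its successive configurations one after another, each followed by a separator, in blocks of length $n\ge2$. The state of the automaton is attached to the scanned cell.

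This gives a sequence $\sigma(i)$, $i\ge-n-1$, over a fixed alphabet $\{1,\dots,g\}$. It starts with a separator and the initial configuration, and obeys a fixed local rule
$$\sigma(i)=\psi\big(\sigma(i-n-1),\sigma(i-n),\sigma(i-n+1)\big),\qquad i\ge0 .$$
Call a symbol *final* if it carries the accepting state. No symbol of negative index is final. As PSPACE is closed under complement, it is PSPACE-hard to decide whether $\sigma$ avoids the final symbols.

For statement 2, use instead an automaton that runs a binary counter through all its values and then accepts. The first final symbol then has index at least $2^{n-O(1)}$.

*Step 2: a monotone binary recurrence.* Put $P=2g+3$ and $o(s)=2s+1$. Define $r:\mathbb Z\to\{0,1\}$ to be $1$ exactly at the times
$$iP,\qquad iP+1,\qquad iP+o(\sigma(i))\qquad(i\ge-n-1).$$
Two consecutive ones occur only at $iP$ and $iP+1$.

Say that a set $J$ of positive integers is *open at $t$* if $r(t-j)=1$ for all $j\in J$. For $0\le d<P$, the set $I_d=\{d+P-1,\,d+P\}$ is open at $t\ge0$ exactly when $t\equiv d \pmod P$. We define two kinds of sets.

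- The *catch sets* are $I_0$, $I_1$ and, for each triple of symbols $(s,s',s'')$, with $d=o(\psi(s,s',s''))$,
$$I_d\cup\{d+(n+1)P-o(s),\ \ d+nP-o(s'),\ \ d+(n-1)P-o(s'')\}.$$
- The *spawning sets* are $I_d\cup\{d+P-o(s)\}$, for $0\le d<P$ and $s$ not final.

By construction, for $t\ge0$:

(a) $r(t)=1$ if and only if some catch set is open at $t$;

(b) $\sigma(\lfloor t/P\rfloor-1)$ is not final if and only if some spawning set is open at $t$.

List all these sets as $J_1,\dots,J_q$. Their number $q$ does not depend on $n$. Each has at most five elements, all less than $L=(n+2)P$.

*Step 3: the fishery.* Put $y=1/20$, $\theta=y/(2Q)$ and $b=16/\theta$. Fix an integer $D$ such that
$$D\ge q+4,\qquad 5b^qDe^{-D}\le1,\qquad qe^{-3D}\le\theta/3 .$$
Put
$$\omega_k=\lceil\exp(12b^{k-1}D)\rceil,\qquad B=\frac{\theta}{3\sum_{k=1}^q\omega_k},$$
and let $\alpha$ be $0$ or $B/Q$. None of these constants depends on $n$.

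Let $a_k=1+kL$, $A=a_q$ and $M_a=1/A$ for every $a$. The other coefficients are given in the following table.

| Age | $F_a$ | $w_a$ | $\gamma_a$ |
|---|---|---|---|
| $1$ | $1$ | $1$ | $0$ |
| $a_k$, where $J_k$ is a catch set | $1$ | $\omega_k$ | $0$ |
| $a_k$, where $J_k$ is a spawning set | $1$ | $B\omega_k$ | $1$ |
| $a_k-j$, where $j\in J_k$ | $b^kD$ | $\theta/(3A)$ | $0$ |
| any other | $1/A$ | $\theta/(3A)$ | $0$ |

Define a reference effort by $\lambda^\circ(t)=e^{-D}$ if $r(t)=1$, and $\lambda^\circ(t)=1$ otherwise. Choose a rational $N_a(0)$ between $\frac12$ and $1$ times
$$\exp\Big(-\sum_{j=1}^{a-1}F_{a-j}\lambda^\circ(-j)\Big).$$
The instance can be written down in polynomial time, and $A=O(n)$.

Extend any effort sequence by $\lambda^\circ$ to negative times. If $SSB\ge B/Q$ at the times $0,\dots,t-1$, the recruitments so far lie in $[\frac12,1]$. Natural survival is at least $1/e$. Hence
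$$N_a(t)=\nu_{a,t}\exp\Big(-\sum_{j=1}^{a-1}F_{a-j}\lambda(t-j)\Big),\qquad e^{-2}\le\nu_{a,t}\le1.\tag{8}$$

*Step 4: the reference effort is acceptable until a final symbol occurs.* Apply $\lambda^\circ$, and argue by induction on $t$, so that (8) is available.

Suppose that $J_k$ is open at $t$, and consider the sum in (8) for $a=a_k$. The ages $a_k-j$ with $j\in J_k$ contribute at most $5b^kDe^{-D}\le1$. The ages $a_l-j$ with $l<k$ and $j\in J_l$ contribute at most $10b^{k-1}D$. All other ages contribute at most $q+1$. Since $q+4\le D$,
$$\omega_kN_{a_k}(t)\ge\exp\big(12b^{k-1}D-11b^{k-1}D\big)\ge e^D .$$

If $r(t)=1$, then (a) and (7) give $Y\ge e^{-2}e^{-D}e^D\ge y$. If $r(t)=0$, the first age class alone gives $Y\ge e^{-2}/2\ge y$. By (b), we have $SSB\ge Be^D\ge B$ as long as $\sigma(\lfloor t/P\rfloor-1)$ is not final.

Thus, if $i^*\le\infty$ is the index of the first final symbol, the trajectory stays in $\mathbb D(y,B)$ for $0\le t<(i^*+1)P$.

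*Step 5: no effort survives a final symbol.* Suppose that some trajectory stays in $\mathbb D(y/Q,B/Q)$ forever. We claim that $r(t)=0$ implies $\lambda(t)\ge\theta$.

This holds for $t<0$. Suppose that it holds before some $t\ge0$. If $J_k$ is not open at $t$, then $\lambda(t-j)\ge\theta$ for some $j\in J_k$, and (8) gives
$$\omega_kN_{a_k}(t)\le\exp\big(13b^{k-1}D-\theta b^kD\big)\le e^{-3D}.\tag{9}$$
If $r(t)=0$, no catch set is open, by (a). Using (7), we bound in turn the yields from age 1, from the ages $a_k$ of catch sets, from those of spawning sets, and from all remaining ages:
$$2\theta=y/Q\le Y\le\lambda(t)+qe^{-3D}+\theta/3+\theta/3\le\lambda(t)+\theta .$$
This proves the claim.

If $i^*<\infty$, then by (b) no spawning set is open at $t=(i^*+1)P$. By (9),
$$SSB(N(t))\le Bqe^{-3D}<B/Q,$$
a contradiction. Steps 4 and 5, applied to the two automata of Step 1, prove both statements. ∎

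**Remark.** Take $\alpha=B/Q$, and read the coefficients in the table as step functions on $[0,A]$. They satisfy the assumptions of Theorem 3 with $H=O(A)$; in particular, $\int\mu\Phi\ge B$. So the same coefficients admit a horizon polynomial in $A$ in continuous time, and require an exponential one in annual time.

### 4.5 Increasing exploitation patterns

The construction above uses a very irregular exploitation pattern. With constant recruitment, an increasing pattern rules out such long transients. The proof compares cumulative effort with straight lines, as is done for monotone recurrence relations (Angenent 1990).

**Theorem 5.** *In the annual model, let $\varphi\equiv1$ and $F_1\le\dots\le F_A$, with $F_A>0$. Put $Z=\lambda^\sharp\sum_aF_a$. If $0<\varepsilon<1$ and*
$$T\ge\frac{6AZ}{\varepsilon}+2A+2,$$
*then $\mathbb V_T(y,B)\subset\mathbb V\big((1-\varepsilon)y,(1-\varepsilon)B\big)$.*

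*Proof.* For real $\rho$, put
$$\bar N_a(\rho)=\exp\Big(-\sum_{j<a}(M_j+\rho F_j)\Big).$$
When $0\le\rho\le\lambda^\sharp$, this is the equilibrium under the effort $\rho$.

Take a trajectory that is acceptable until $T$, and let $U(t)=\sum_{0\le s<t}\lambda(s)$. With $F_0=0$, summation by parts gives, for $t\ge A$,
$$\sum_{j=1}^{a-1}F_{a-j}\lambda(t-j)=\sum_{k=1}^{a-1}(F_{a-k}-F_{a-k-1})\big(U(t)-U(t-k)\big).$$
The coefficients on the right are nonnegative. Call the numbers $(U(t)-U(t-k))/k$, for $1\le k<A$, the *past averages* at $t$. If they are all at least $\rho$, then $N(t)\le\bar N(\rho)$. If they are all at most $\rho$, then $N(t)\ge\bar N(\rho)$.

Put
$$\eta=\frac{\varepsilon}{3\sum_aF_a},\qquad T_1=\Big\lceil\frac{A(\lambda^\sharp+\eta)}{\eta}\Big\rceil,\qquad\bar\rho=\frac{U(T_1)}{T_1}.$$
Then $2T_1\le T$. Define
$$\rho_t=\bar\rho-\eta+\frac\eta A\max\{t-T_1,0\},\qquad V(t)=\sum_{0\le s<t}\big(\lambda(s)-\rho_s\big).$$
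For $t<A$ we have $V(t)<A(\lambda^\sharp+\eta)\le\eta T_1=V(T_1)$. Also $\rho_{2T_1}\ge\lambda^\sharp$, so $V(2T_1+1)\le V(2T_1)$. The maximum of $V$ on $\{0,\dots,2T_1+1\}$ is therefore attained at some $t^*\in[A,2T_1]$.

Put $\rho=\rho_{t^*}$. By maximality, $\lambda(t^*)\le\rho$, and all past averages at $t^*$ are at least $\rho-\eta$. Let $\rho'=\min\{\rho+2\eta,\lambda^\sharp\}$. Then $\rho'\ge\lambda(t^*)$ and
$$\bar N(\rho')\ge e^{-\varepsilon}\bar N(\rho-\eta)\ge(1-\varepsilon)N(t^*).$$
So the pair $(\bar N(\rho'),\rho')$ is acceptable for the reduced thresholds.

We next find a time $t\in[A,T_1]$ with $N(t)\ge\bar N(\rho')$. If $\rho'=\lambda^\sharp$, take $t=A$. Otherwise $\rho'\ge\bar\rho+\eta$. The function $U(t)-\rho't$ is then at least $-A\lambda^\sharp$ for $t<A$, while at $T_1$ it is at most $-\eta T_1<-A\lambda^\sharp$. Its minimum on $\{0,\dots,T_1\}$ is thus attained at some $t\ge A$. All past averages there are at most $\rho'$, so $N(t)\ge\bar N(\rho')$.

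Follow the given trajectory until this time, and apply the effort $\rho'$ from then on. By monotonicity the state remains above $\bar N(\rho')$, so the reduced thresholds are met forever. ∎

## 5 Conclusion

Monotonicity alone does not make the viability kernel of an age class model tractable. Unless P = PSPACE, no estimates testable in polynomial time are accurate to a constant factor for all annual models. In continuous time, a small reduction of the harvest can be traded for a shift of time. Under (H1)–(H3), this bounds the transients for most parameter values. Under the assumptions of Theorem 3, it gives estimates of the kernel of any prescribed accuracy at a polynomial horizon.

These are worst-case results. We have not optimized the exponent in Theorem 3, and the coefficients in Theorem 4 are not those of a real stock. Annual models with density-dependent recruitment and a dome-shaped exploitation pattern, such as those of the Chilean sea bass and the Alfonsino, are covered by neither Theorem 3 nor Theorem 5. We leave open whether this class admits a polynomial horizon.
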